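# Adaptive Federated Learning Beyond the Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive federated method FAFED finds an $\epsilon$-stationary point of a non-convex objective with $\tilde O(\epsilon^{-3})$ stochastic gradients and $\tilde O(\epsilon^{-2})$ communication rounds. Other methods remove the logarithms, and both exponents are optimal when the problem may change with $\epsilon$. We show that both rates can be beaten on every fixed problem.

Our method, SPAFED, sets its step size, momentum and communication period from one counter that moves up and down. Without bounded gradients or bounded heterogeneity, it needs $o(\epsilon^{-3})$ samples and $o(\epsilon^{-2})$ expected rounds. The factors gained are summable over dyadic accuracies, and we prove that no randomized algorithm has a better dimension-free guarantee. Under a Kurdyka–Łojasiewicz condition, which holds for analytic objectives whose gradient does not vanish at infinity, the same method needs only $O(\epsilon^{-2})$ samples and $O(\epsilon^{-1})$ rounds. FAFED needs $\Omega(\epsilon^{-3})$ samples on a one-dimensional objective of this kind.

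## 1 Introduction

In cross-silo federated learning (FL), a server and $N$ workers solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi).$$

The functions $f_i$ are smooth and non-convex, and the distributions $\mathcal D_i$ may differ arbitrarily.

Wu et al. (2023) combined Adam-type scaling with variance-reduced momentum in FAFED. Their main theorem gives an expected gradient norm of $\tilde O((NT)^{-1/3})$ after $T$ local steps and $(NT)^{2/3}$ rounds. The best known guarantees remove its logarithm and its boundedness assumptions, but keep this rate.

The known lower bounds suggest that nothing more is possible. However, they construct a new problem for each accuracy, whereas a user has one problem and trains for longer. A fixed objective can decrease only by a finite amount, so it cannot be maximally hard at every accuracy. A schedule chosen in advance does not use this fact. We ask how much an adaptive schedule can gain from it.

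**Contributions.**

- We propose a self-paced adaptive federated method, SPAFED. On every problem, its sample complexity $\mathsf S$ and communication complexity $\mathsf C$ satisfy
$$\sum_{k\ge1}8^{-k}\,\mathsf S(2^{-k})<\infty,\qquad \sum_{k\ge1}4^{-k}\,\mathsf C(2^{-k})<\infty .$$
They are $o(\epsilon^{-3})$ and $o(\epsilon^{-2})$, respectively (Theorem 2, Corollary 1).
- Under a Kurdyka–Łojasiewicz (KL) condition that allows saddle points and local minima, both exponents drop by one (Theorem 3). The method needs no knowledge of this condition.
- We prove that the summability above is the exact dimension-free limit for randomized algorithms (Theorem 4).
- A counter-example shows that FAFED with its prescribed parameters has neither improvement (Theorem 1).

| Algorithm | Samples | Communication | Extra conditions |
|---|---|---|---|
| STEM (Khanduri et al. 2021) | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ | bounded heterogeneity |
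| FAFED (Wu et al. 2023) | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ | bounded heterogeneity and gradients |
| FedAvg-M-VR (Cheng et al. 2024) | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ | none |
| PAdaMFed-VR (Yan et al. 2025) | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ | none |
| **SPAFED** (Corollary 1) | $o(\epsilon^{-3})$ | $o(\epsilon^{-2})$ | none |
| **SPAFED** (Theorem 3) | $O(\epsilon^{-2})$ | $O(\epsilon^{-1})$ | KL |

*Table 1: Complexity on a fixed problem as $\epsilon\to0$. All rows assume bounded variance and smooth stochastic gradients. Our communication bounds hold in expectation.*

## 2 Related Works

### 2.1 Federated Learning

STEM and FAFED use the STORM estimator of Cutkosky and Orabona (2019). CE-LSGD (Patel et al. 2022) and FedAvg-M-VR (Cheng et al. 2024) attain the same exponents without logarithms. CE-LSGD also benefits from similarity of the workers' Hessians, which we do not exploit. Worst-case lower bounds are due to Arjevani et al. (2023) for samples, and to Patel et al. (2022) for the rounds of zero-respecting methods.

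We borrow the STORM estimator, the local gradient correction of Mime (Karimireddy et al. 2020), and the normalized steps of SPIDER (Fang et al. 2018).

### 2.2 Adaptive Methods

Reddi et al. (2021) introduced adaptive server updates. Yan et al. (2025) and Wang, Dadras and Yurtsever (2026) adapt to unknown problem constants. Wang and Joshi (2019) adapt the communication period.

A data-driven counter for step sizes goes back to Kesten (1958). Matching the sample size to the gradient norm is the idea of Byrd et al. (2012). A square-summable scale that moves in both directions is familiar from stochastic trust-region methods (Blanchet et al. 2019). Our counter moves slowly enough that a single momentum estimator stays accurate at the current scale.

### 2.3 Rates on a Fixed Problem

Gratton, Sim and Toint (2024) showed that deterministic gradient descent needs $o(\epsilon^{-2})$ steps. Hinder and Jiang (2026) proved that this is tight in Hilbert space, and gave a little-$o$ rate for stochastic *convex* problems. These are the results closest to Theorems 2 and 4. We know of no earlier $o(\epsilon^{-3})$ bound under the assumptions of Theorem 2, even for $N=1$.

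The result closest to Theorem 3 is that of Fatkhullin et al. (2022). They analyze variance reduction under a *global* KL inequality with a known exponent, which forces all stationary points to be global minimizers. Near a nondegenerate minimizer, the rate $T^{-1/2}$ is classical (Polyak and Juditsky 1992).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. For a set of samples $\mathcal B$, $\nabla f_i(x;\mathcal B)$ is the average of their gradients. We set $u/\|u\|=0$ when $u=0$.

**Assumption 1.** For all $i$ and $x$, $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 2.** For all $i,x,y$, $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L^2\|x-y\|^2$, where $L>0$.

Wu et al. state this condition without the squares, but the proof of their Lemma 6 uses the form above. By Jensen's inequality, $\nabla f$ is $L$-Lipschitz.

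**Assumption 3.** $\Delta:=f(x_0)-\inf f<\infty$.

**Assumption 4.** Every adaptive matrix $A$ is symmetric positive definite, with $\|A\|\|A^{-1}\|\le\kappa$. It may depend on all samples drawn so far.

Assumption 4 restricts only the algorithm. For an Adam-type second-moment vector $v$, it holds for $A=\operatorname{diag}(\min\{\sqrt v+\rho,\kappa\rho\})$, which is the FAFED matrix with capped entries.

The next assumption is needed only for Theorem 3.

**Assumption 5 (KL).** There are a Borel function $\psi:\mathbb R\to[0,\infty)$ and a constant $c>0$ such that

$$\|\nabla f(x)\|\ge\psi(f(x))\ \text{ for all }x,\qquad \int_{\{\psi<c\}}\frac{dy}{\psi(y)}<\infty .$$

This is an integral form of the KL inequality (compare Bolte et al. 2010). Lemma 5 verifies it in two cases:

- for every real-analytic $f$ with $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$;
- for almost every linear perturbation of any $L$-smooth $f$ with $\|\nabla f(x)\|\to\infty$.

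A loss with bounded gradients plus weight decay meets both conditions at infinity.

**Definition 1.** A random point $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

## 4 Self-Paced Adaptive Federated Learning

### 4.1 Slow Convergence of a Preset Schedule

We first show that a better analysis of FAFED's prescribed schedule would not suffice. With one worker and batch size one, FAFED iterates

$$m_t=\nabla f(x_t;\xi_t)+(1-\alpha)\big(m_{t-1}-\nabla f(x_{t-1};\xi_t)\big),\qquad x_{t+1}=x_t-\eta A_t^{-1}m_t .$$

Here $A_t$ is $\rho$ plus the square root of an average of squared gradients. For $L=1$, Theorem 2 and Remark 1 of Wu et al. give the constants $\eta=\rho/(12T^{1/3})$ and $\alpha=\Theta(T^{-2/3})$, and the period $q=T^{1/3}$.

**Theorem 1.** *Let $f(x;\xi)=\sqrt{1+x^2}+\xi x$ on $\mathbb R$, with $\xi$ uniform on $\{-1,1\}$. With the parameters above, FAFED satisfies*

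$$\frac1T\sum_{t=1}^T\mathbb E|f'(x_t)|=\Omega(T^{-1/3}).$$

This problem satisfies the assumptions of Wu et al. and Assumption 5. Nevertheless, FAFED needs $\Omega(\epsilon^{-3})$ samples and $\Omega(\epsilon^{-2})$ rounds on it.

*Proof.* The error $e_t=m_t-f'(x_t)$ obeys $e_t=(1-\alpha)e_{t-1}+\alpha\xi_t$. We have $|e_t|\le1$ and $\rho\le A_t\le\rho+2$.

Let $T$ be large and $t\ge T/2$. The contribution of $e_0$ to $e_t$ is at most $e^{-\alpha T/2}$. The rest is a Rademacher sum of variance $(\frac12+o(1))\alpha$. Hence $\mathbb Ee_t^2\le\alpha$, and Khintchine's inequality gives $\mathbb E|e_t|\ge\sqrt\alpha/3$.

Put $K=\lceil1/\eta\rceil$. For $t\le u<t+K$ we have $e_u-e_t=\alpha\sum_{j=t+1}^u(\xi_j-e_{j-1})$, so

$$\mathbb E|e_u-e_t|\le\alpha\sqrt K+K\alpha^{3/2}=O(T^{-1/2}).$$

Now $x_t-x_{t+K}=\sum_{u=t}^{t+K-1}\eta A_u^{-1}(f'(x_u)+e_u)$. Dividing by $\sum_u\eta A_u^{-1}\ge\eta K/(\rho+2)$ gives

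$$|e_t|\le C\Big(|x_t|+|x_{t+K}|+\frac1K\sum_{u=t}^{t+K-1}\big(|f'(x_u)|+|e_u-e_t|\big)\Big),$$

where $C\ge1$ depends only on $\rho$. Since $|e_t|\le1$, we may replace each $|x|$ by $\min\{|x|,1\}\le\sqrt2|f'(x)|$. Taking expectations and summing over $T/2\le t\le T-K$ gives $\sum_{t\le T}\mathbb E|f'(x_t)|=\Omega(T\sqrt\alpha)$. ∎

### 4.2 The SPAFED Method

Algorithm 1 maintains a counter $n_s$ and keeps the momentum error of order $\sigma/n_s$. Call round $s$ *quiet* if $\|m_s\|\le\lambda/n_s$, and *loud* otherwise. After a quiet round the method asks for more precision, and after a loud round it asks for less. The FAFED schedule corresponds to freezing the counter near $(NT)^{1/3}$.

**Algorithm 1 (SPAFED).**

*Input:* $x_0$, $L$, $\sigma$, $\kappa$, and an integer $n_0\ge8N$.

*Initialize:* Set $\lambda=90\kappa\sigma$. Let $m_0$ be the average of $B=\lceil n_0^2/N\rceil$ stochastic gradients per worker at $x_0$.

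For $s=0,1,2,\dots$:

1. Set $q_s=\lceil n_s/N\rceil$, $\ \alpha_s=3/n_s$ and $\eta_s=\sigma/(Ln_s)$.
2. Set $n_{s+1}=n_s+1$ if the round is quiet, and $n_{s+1}=\max\{n_0,n_s-1\}$ if it is loud.
3. Each worker $i$ starts from $y=x_s$ and makes $q_s$ local steps. Each step uses one fresh sample $\xi$ and an adaptive matrix $A$:
$$u=m_s+\nabla f_i(y;\xi)-\nabla f_i(x_s;\xi),\qquad y\leftarrow y-\frac{\eta_s}{q_s}\,\frac{A^{-1}u}{\|A^{-1}u\|}.$$
4. The server averages the $N$ final points to obtain $x_{s+1}$.
5. Each worker draws a fresh set $\mathcal B_i$ of $q_s$ samples, and the server forms
$$m_{s+1}=\frac1N\sum_{i=1}^N\Big[\nabla f_i(x_{s+1};\mathcal B_i)+(1-\alpha_s)\big(m_s-\nabla f_i(x_s;\mathcal B_i)\big)\Big].$$

*Output at time $T\ge1$:* Let

$$R_T=\min\{R:q_0+\dots+q_{R-1}\ge T\},\qquad \mathcal Q_T=\{s<R_T:n_{s+1}\ge n_s\}.$$

Return $\hat x_T=x_s$, where $s\in\mathcal Q_T$ is drawn with probability proportional to $n_s$.

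The iterates do not depend on $T$ or $\epsilon$. The output is available once round $R_T-1$ begins. It therefore costs at most $B+4T$ gradient evaluations per worker and $2R_T$ exchanges with the server.

### 4.3 Convergence Analysis

The proofs are in the appendices. Define

$$\Gamma=\frac{L\Delta}{\sigma^2}+\frac1{n_0}.$$

**Theorem 2.** *Under Assumptions 1–4, there are deterministic numbers $\Gamma_T\ge0$, depending on the problem, with*

$$\Gamma_T\le3\Gamma,\qquad \lim_{T\to\infty}\Gamma_T=0,\qquad \sum_{T\ge1}\frac{\Gamma_T}{T}\le11\Gamma,$$

*such that for every $T\ge1$,*

$$\mathbb E\|\nabla f(\hat x_T)\|\le288\,\kappa\sigma\Big(\frac{\Gamma_T}{NT}\Big)^{1/3}+\frac{93\,\kappa\sigma n_0^2\Gamma}{NT},\tag{1}$$

$$\mathbb ER_T\le1+\Gamma_T^{1/3}(NT)^{2/3}.\tag{2}$$

In the corresponding bound for FAFED, the quantity in place of $\Gamma_T$ grows like $(\ln T)^{3/2}$. In the best known bounds it is constant.

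Let $T(\epsilon)$ be the least $T$ for which both terms in (1) are at most $\epsilon/2$. An $\epsilon$-stationary point then costs at most $\mathsf S(\epsilon)=B+4T(\epsilon)$ gradients per worker and $\mathsf C(\epsilon)=2\,\mathbb ER_{T(\epsilon)}$ expected exchanges.

**Corollary 1.** *Under Assumptions 1–4, $\mathsf S(\epsilon)=o(\epsilon^{-3})$ and $\mathsf C(\epsilon)=o(\epsilon^{-2})$. Moreover,*

$$\sum_{k\ge1}8^{-k}\,\mathsf S(2^{-k})<\infty,\qquad \sum_{k\ge1}4^{-k}\,\mathsf C(2^{-k})<\infty .$$

**Remark 1 (Worst-case complexity).** Take $\kappa=O(1)$ and $n_0\ge\sigma^2/(L\Delta)$. The bound $\Gamma_T\le3\Gamma$ alone gives leading terms of $O(L\sigma\Delta/(N\epsilon^3))$ samples per worker and $O(L\Delta/\epsilon^2)$ rounds. Thus the best known worst-case terms, including linear speed-up, are retained.

**Remark 2 (Data heterogeneity).** No bound on $\|\nabla f_i\|$ or $\|\nabla f_i-\nabla f_j\|$ is used. The adaptive matrices need not be shared between workers.

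**Theorem 3.** *Under Assumptions 1–5, fix $\gamma>0$ with $\int_{\{\psi<\gamma\}}dy/\psi(y)\le\sigma/(40\kappa L)$. Then for every $T\ge1$,*

$$\mathbb ER_T\le\Big(2+\frac{148\,\kappa\sigma\Gamma}{\gamma}\Big)\big(n_0+\sqrt{2NT}\big).$$

*Moreover,*

$$\limsup_{T\to\infty}\frac{\mathbb ER_T}{\sqrt{NT}}\le2\sqrt2,\qquad \limsup_{T\to\infty}\sqrt{NT}\;\mathbb E\|\nabla f(\hat x_T)\|\le815\,\kappa\sigma .$$

Such a $\gamma$ exists by dominated convergence.

**Remark 3 (Complexity under KL).** For all sufficiently small $\epsilon$, SPAFED needs $O(\kappa^2\sigma^2/(N\epsilon^2))$ samples per worker and $O(\kappa\sigma/\epsilon)$ expected rounds, with absolute constants. The quantities $L$, $\Delta$ and $\psi$ affect only how small $\epsilon$ must be. For $\kappa=O(1)$, this sample bound has the same order as the cost of estimating a Gaussian mean, which is the case $f_i(x;\xi)=\frac12(x-\xi)^2$.

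### 4.4 Optimality

The proofs of Theorem 2 and Corollary 1 hold unchanged in the Hilbert space $\ell_2$. There, Corollary 1 cannot be improved.

Consider any randomized method in the following model. Each sample gradient is evaluated at finitely many points, chosen before the sample is drawn. Each worker makes finitely many queries per communication round. Messages and computation are unrestricted.

**Theorem 4.** *Fix such a method and numbers $a_k\ge0$ with $\sum_ka_k<\infty$. There are problems on $\ell_2$ with bounded gradients $\nabla f_i$, satisfying Assumptions 1–3 with $L,\sigma=O(1)$ and $\Delta=O(1+\sum_ka_k)$, for which the following hold.*

*(i) On one problem, for every $k\ge1$, with probability at least $1/2$, all points output within $a_k8^k$ samples in total have gradient norm at least $4\cdot2^{-k}$.*

*(ii) If $N\ge2$, on a second problem the same holds for all points output within $a_k4^k$ communication rounds.*

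A $2^{-k}$-stationary point therefore requires more than $a_k8^k$ samples on the first problem. By Markov's inequality, it requires at least $a_k4^k/8$ expected rounds on the second. In particular, for any $c>0$, no method achieves $O(\epsilon^{-3}/\log^{1+c}(1/\epsilon))$ samples on every problem.

## 5 Conclusion

A self-paced schedule improves both complexities of FAFED, and those of the best known methods, on every fixed problem. In general the gain is a summable factor, which is all that a dimension-free theorem can give. Under the KL condition the gain is a factor $1/\epsilon$ in both samples and rounds.

Unlike FAFED, our method needs an upper bound on $\sigma$, and its number of rounds is random. The constants are not optimized, and we report no experiments. We leave open whether Theorem 4 holds in a fixed finite dimension.

## Appendix A. Basic Lemmas

Let $\mathcal F_s$ be the history before the local steps of round $s$, and write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. The variables $x_s$, $m_s$, $n_s$ and $n_{s+1}$ are $\mathcal F_s$-measurable. Also $R_T\le T$ and $\{s<R_T\}\in\mathcal F_s$.

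Let $D_s$ be the average of $\|u-m_s\|$ over the $Nq_s$ local steps of round $s$. Define

$$e_s=m_s-\nabla f(x_s),\qquad E_s=\|e_s\|+\frac{\sigma}{n_s}+2D_s .$$

Local points stay within $\eta_s$ of $x_s$, so Assumption 2 gives $\mathbb E_sD_s\le L\eta_s=\sigma/n_s$.

**Lemma 1.** *We have $x_{s+1}=x_s-\eta_s\bar w_s$ with $\|\bar w_s\|\le1$. Every $z$ on the segment $[x_s,x_{s+1}]$ satisfies*

$$\|\nabla f(z)\|\le\|m_s\|+E_s,\qquad \langle\nabla f(z),\bar w_s\rangle\ge\frac{\|m_s\|}{\kappa}-E_s .$$

*Proof.* The vector $\bar w_s$ is the average of the local directions $w=A^{-1}u/\|A^{-1}u\|$. Assumption 4 gives $\langle u,w\rangle\ge\|u\|/\kappa$, and hence $\langle m_s,w\rangle\ge\|m_s\|/\kappa-2\|u-m_s\|$. Average over the local steps and use $\|\nabla f(z)-m_s\|\le\|e_s\|+L\eta_s$. ∎

**Lemma 2.** *Let $p\in\{0,2\}$, and let $\tau$ be a bounded random integer with $\{s<\tau\}\in\mathcal F_s$ for all $s$. Then*

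$$\mathbb E\sum_{s<\tau}n_s^{1-p}E_s\le\sigma\Big(6\,\mathbb E\sum_{s<\tau}n_s^{-p}+n_0^{1-p}\Big).$$

*Proof.* Step 5 gives $e_{s+1}=(1-\alpha_s)e_s+Z_s$. Given the history through step 4, $Z_s$ is an average of $Nq_s\ge n_s$ independent vectors. Each is the centered version of

$$\alpha_s\nabla f_i(x_{s+1};\xi)+(1-\alpha_s)\big(\nabla f_i(x_{s+1};\xi)-\nabla f_i(x_s;\xi)\big).$$

By Minkowski's inequality, each has root mean square at most $\alpha_s\sigma+L\eta_s=4\sigma/n_s$. Therefore

$$\mathbb E_s\|e_{s+1}\|^2\le\Big(1-\frac3{n_s}\Big)^2\|e_s\|^2+\frac{16\sigma^2}{n_s^3}.$$

Put $h_s=n_s\|e_s\|/\sigma$ and $P_s=n_s^{1-p}h_s^2$. Since $n_{s+1}\le n_s+1$ and $n_s\ge8$, we have

$$n_{s+1}^{3-p}\le\Big(1+\frac1{n_s}\Big)^3n_s^{3-p},\qquad \Big(1+\frac1{n_s}\Big)^3\Big(1-\frac3{n_s}\Big)\le1,\qquad 16\Big(1+\frac1{n_s}\Big)^3\le24 .$$

It follows that

$$\mathbb E_sP_{s+1}\le P_s-3n_s^{-p}h_s^2+24n_s^{-p}.$$

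The choice of $B$ gives $\mathbb EP_0\le n_0^{1-p}$. Multiplying by $\mathbf 1\{s<\tau\}$ and summing yields

$$\mathbb E\sum_{s<\tau}n_s^{-p}h_s^2\le8\,\mathbb E\sum_{s<\tau}n_s^{-p}+\frac{n_0^{1-p}}3 .$$

Finally, $n_s\mathbb E_sE_s\le\sigma(h_s+3)\le\sigma(h_s^2/6+9/2)$, and $8/6+9/2\le6$. ∎

**Lemma 3.** *The following hold on every sample path, for all $R,T\ge1$.*

*(a)* $\displaystyle\sum_{s<R}n_s^{-2}\le\frac3\lambda\sum_{s<R}\frac{\|m_s\|}{n_s}+\frac2{n_0}$.

*(b) If $H$ of the first $R$ rounds are loud, then $R\le2H+n_R-n_0$.*

*(c)* $\sum_{s\in\mathcal Q_T}n_s\ge NT/3$.

*(d) $n_s\le\bar n_T:=n_0+\sqrt{2NT}$ for all $s<R_T$.*

*Proof.* (a) A quiet round lowers $1/(n_s-1)$ by at least $n_s^{-2}$. A loud round raises it by at most $1/((n_s-1)(n_s-2))\le2n_s^{-2}$. Hence

$$\sum_{\text{quiet}}n_s^{-2}\le\frac1{n_0-1}+2\sum_{\text{loud}}n_s^{-2}.$$

In a loud round, $n_s^{-2}\le\|m_s\|/(\lambda n_s)$, which gives the claim.

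(b) The counter satisfies $n_R-n_0\ge(R-H)-H$.

(c) Each move of the counter from $n+1$ to $n$ can be matched with a distinct earlier move from $n$ to $n+1$. Since $n+1\le9n/8$, we get $\sum_{s<R_T}n_s\le\frac{17}8\sum_{s\in\mathcal Q_T}n_s$. Also $Nq_s\le n_s+N\le9n_s/8$, so $\sum_{s<R_T}n_s\ge8NT/9$. The claim follows from $64/153>1/3$.

(d) The values $n_0,\dots,n_s-1$ all occur before round $s$. Therefore $(n_s-n_0)^2/2\le\sum_{j<s}n_j\le N\sum_{j<s}q_j<NT$. ∎

The next lemma is the main estimate. Its bounds hold over the entire infinite run.

**Lemma 4.**

$$\mathbb E\sum_{s\ge0}n_s^{-2}\le3\Gamma,\qquad \mathbb E\sum_{s\ge0}\frac{\|m_s\|}{n_s}\le18\kappa\sigma\Gamma,\qquad \mathbb E\sum_{s\ge0}\frac{E_s}{n_s}\le19\sigma\Gamma .$$

*Proof.* Fix $R$, and put $X=\mathbb E\sum_{s<R}n_s^{-2}$ and $Y=\lambda^{-1}\mathbb E\sum_{s<R}\|m_s\|/n_s$. Both are finite, because each $x_s$ is bounded and each $e_s$ is square-integrable. Integrating Lemma 1 along the segment gives

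$$f(x_{s+1})\le f(x_s)-\frac{\sigma}{Ln_s}\Big(\frac{\|m_s\|}\kappa-E_s\Big).$$

Sum over $s<R$. Lemma 2 with $p=2$, followed by Lemma 3(a), gives

$$90Y\le\frac{L\Delta}{\sigma^2}+6X+\frac1{n_0}\le\frac{L\Delta}{\sigma^2}+18Y+\frac{13}{n_0}.$$

Thus $Y\le\Gamma/5$ and $X\le3Y+2/n_0\le3\Gamma$. Lemma 2 then gives the third bound. Let $R\to\infty$. ∎

**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth.*

*(a) If $f$ is real-analytic and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$, then $f$ satisfies Assumption 5.*

*(b) If $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$, then $f_v=f-\langle v,\cdot\rangle$ satisfies Assumption 5 for almost every $v$.*

*Proof.* (a) By the inequality of Łojasiewicz (1963), each critical point $z$ has an open neighborhood on which

$$\|\nabla f(x)\|\ge c_z|f(x)-f(z)|^{\theta_z},\qquad c_z>0,\quad\theta_z\in(0,1).\tag{3}$$

The critical set is compact, so the neighborhoods of finitely many points $z_j$ cover it. Outside their union, $\|\nabla f\|\ge c$ for some $c>0$. Take

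$$\psi(y)=\min\Big\{c,\ \min_jc_{z_j}|y-f(z_j)|^{\theta_{z_j}}\Big\}.$$

The set $\{\psi<c\}$ is bounded, and the singularities of $1/\psi$ are integrable.

(b) Consider the set where the Lipschitz map $\nabla f$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, its image under $\nabla f$ is null. Take $v$ outside this image.

Near each critical point $z$ of $f_v$, we have $\|\nabla f_v(x)\|\ge c_z\|x-z\|$ for some $c_z>0$. Also $|f_v(x)-f_v(z)|\le\frac L2\|x-z\|^2$. So $f_v$ satisfies an inequality of the form (3) with exponent $1/2$, and the argument of (a) applies. ∎

## Appendix B. Proofs of the Theorems

### Proof of Theorem 2

A round in $\mathcal Q_T$ is either quiet or has $n_s=n_0$. In both cases,

$$n_s\|\nabla f(x_s)\|\le\lambda+n_0^2\frac{\|m_s\|}{n_s}+n_sE_s .$$

Apply Lemma 3(c), Lemma 4, and Lemma 2 with $p=0$ and $\tau=R_T$. Since $n_0\le n_0^2\Gamma$, we obtain

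$$\mathbb E\|\nabla f(\hat x_T)\|\le\frac{3\kappa\sigma}{NT}\big(96\,\mathbb ER_T+19\,n_0^2\Gamma\big).\tag{4}$$

It remains to bound the number of rounds. Number one worker's local steps by $t=1,2,\dots$, and let $s(t)$ be the round containing step $t$. Define

$$c_t=\mathbb E\frac1{q_{s(t)}},\qquad \Gamma_T=\frac1{N^2T^2}\Big(\sum_{t\le T}c_t\Big)^3 .$$

Each completed round contributes $1$ to $\sum_t1/q_{s(t)}$. Hence $\mathbb ER_T\le1+\sum_{t\le T}c_t$, which is (2). Substituting this into (4), and using $96\le12n_0^2\Gamma$, gives (1).

By Jensen's inequality and Lemma 4,

$$\sum_{t\ge1}c_t^3\le\mathbb E\sum_{s\ge0}q_s^{-2}\le3N^2\Gamma .$$

For $0\le T_0<T$, Hölder's inequality gives

$$T^{-2/3}\sum_{t\le T}c_t\le T^{-2/3}T_0+\Big(\sum_{t>T_0}c_t^3\Big)^{1/3}.$$

Taking $T_0=0$ shows that $\Gamma_T\le3\Gamma$. Letting $T\to\infty$ and then $T_0\to\infty$ shows that $\Gamma_T\to0$. Finally, Hardy's inequality gives

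$$\sum_{T\ge1}\frac{\Gamma_T}T=\frac1{N^2}\sum_{T\ge1}\Big(\frac1T\sum_{t\le T}c_t\Big)^3\le\frac{27}{8N^2}\sum_{t\ge1}c_t^3\le11\Gamma .\qquad∎$$

### Proof of Corollary 1

Put $\theta_T=576\kappa\sigma(\Gamma_T/(NT))^{1/3}$. Theorem 2 gives $\sum_T\theta_T^3<\infty$. By the definition of $T(\epsilon)$,

$$T(\epsilon)\le\Big\lceil\frac{186\,\kappa\sigma n_0^2\Gamma}{N\epsilon}\Big\rceil+\#\{T:\theta_T>\epsilon\}.$$

Exchanging the order of summation gives

$$\sum_k8^{-k}\#\{T:\theta_T>2^{-k}\}\le\frac87\sum_T\theta_T^3 .$$

Therefore $\sum_k8^{-k}T(2^{-k})<\infty$. Since $T(\epsilon)$ is monotone, $T(\epsilon)=o(\epsilon^{-3})$. The claims about communication follow from (2), which gives

$$\mathbb ER_{T(\epsilon)}\le1+\frac{N\epsilon\,T(\epsilon)}{576\,\kappa\sigma}.\qquad∎$$

### Proof of Theorem 3

We bound the number of loud rounds with a potential that depends on both the function value and the counter. Put $\ell=\int_{\{\psi<\gamma\}}dy/\psi(y)$, and define

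$$W_n(y)=\frac{\mathbf 1\{\psi(y)<\gamma\}}{\psi(y)+\lambda/n},\qquad V_n(y)=n\int_{-\infty}^yW_n(y')\,dy' .$$

Then $0\le W_n\le n/\lambda$ and $0\le V_n\le n\ell$. For $a>0$, the derivative of $n\mapsto n^2/(na+\lambda)$ lies in $[0,1/a]$. Hence

$$0\le V_{n+1}-V_n\le\ell .\tag{5}$$

Let $I_s$ indicate that round $s$ is loud, and let $J_s=\mathbf 1\{\|m_s\|+E_s\ge\gamma\}$. We claim that every $z\in[x_s,x_{s+1}]$ satisfies

$$W_{n_s}(f(z))\Big(\frac{\|m_s\|}\kappa-E_s\Big)\ge\frac{I_s-J_s}{2\kappa}-\frac{3n_sE_s}{2\lambda}.\tag{6}$$

The left side is always at least $-n_sE_s/\lambda$, which proves (6) when $I_s\le J_s$. If $I_s=1$ and $J_s=0$, Lemma 1 gives $\psi(f(z))<\gamma$ and $\psi(f(z))+\lambda/n_s\le2\|m_s\|+E_s$. Thus

$$W_{n_s}(f(z))\|m_s\|\ge\frac12-\frac{n_sE_s}{2\lambda},$$

and (6) follows because $\kappa\ge1$.

Let $z_t=x_s-t\eta_s\bar w_s$. The function $W_{n_s}$ is bounded and Borel, and $t\mapsto f(z_t)$ is $C^1$. The substitution rule gives

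$$V_{n_s}(f(x_{s+1}))-V_{n_s}(f(x_s))=-\frac\sigma L\int_0^1W_{n_s}(f(z_t))\langle\nabla f(z_t),\bar w_s\rangle\,dt .$$

Together with Lemma 1, (5) and (6), this yields

$$V_{n_{s+1}}(f(x_{s+1}))-V_{n_s}(f(x_s))\le\ell-\frac\sigma L\Big(\frac{I_s-J_s}{2\kappa}-\frac{3n_sE_s}{2\lambda}\Big).$$

Sum over $s<R_T$. Using $0\le V_n\le n\ell$ and $2\kappa L\ell/\sigma\le1/20$, we get

$$\sum_{s<R_T}(I_s-J_s)\le\frac{R_T+n_0}{20}+\frac1{30\sigma}\sum_{s<R_T}n_sE_s .$$

By Lemma 2, the expectation of the right side is at most $(\mathbb ER_T+n_0)/4$. Lemma 3(b) and (d) give $R_T\le2\sum_{s<R_T}I_s+\bar n_T+1-n_0$. Combining these bounds,

$$\mathbb ER_T\le2\bar n_T+4\,\mathbb E\sum_{s<R_T}J_s .\tag{7}$$

Since $J_s\le(\|m_s\|+E_s)/\gamma$, Lemma 4 gives $\mathbb E\sum_{s\ge0}J_s/n_s\le37\kappa\sigma\Gamma/\gamma$. For any fixed integer $S\ge0$, Lemma 3(d) gives

$$\mathbb E\sum_{s<R_T}J_s\le S+\bar n_T\,\mathbb E\sum_{s\ge S}\frac{J_s}{n_s}.$$

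Inserting this into (7) with $S=0$ proves the first claim. Letting $T\to\infty$ and then $S\to\infty$ gives $\limsup\mathbb ER_T/\sqrt{NT}\le2\sqrt2$. The last claim follows from (4), because $288\cdot2\sqrt2<815$. ∎

### Proof of Theorem 4

We use the chain of Carmon et al. (2020), the noise gate of Arjevani et al. (2023), and the odd–even split of Arjevani and Shamir (2015). Hinder and Jiang (2026) obtain a fixed hard problem by summing independent blocks, but here the variances of such blocks would add up. We use a single chain with decreasing slopes instead.

A *step* means one sample in case (i), with all workers' samples listed in the order drawn. It means one communication round in case (ii). We count each output as a query of the next step.

**The chain.** Divide the indices $j\ge1$ into consecutive groups. Group $k$ has $d_k$ indices, each with slope $g_j=8\cdot2^{-k}$ and scale $r_j$, as follows.

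| Case | Horizon $M_k$ | $d_k$ | $r_j$ |
|---|---|---|---|
| (i) | $\lceil a_k8^k\rceil+1$ | $\lceil4^{1-k}M_k\rceil$ | $1$ |
| (ii) | $\lceil a_k4^k\rceil+1$ | $M_k+1$ | $2^{-k}$ |

In both cases, $\sum_jg_jr_j$ and $\sum_jg_j^2$ are $O(1+\sum_ka_k)$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\Phi=2+\arctan$ and

$$\Lambda(a,b)=\chi(-a)\Phi(-b)-\chi(a)\Phi(b).$$

For coordinates $i_1<i_2<\cdots$ chosen below, set $z_0=1$ and $z_j=x_{i_j}/r_j$. Define

$$f(x)=\sum_{j\ge1}g_jr_j\,\Lambda(z_{j-1},z_j).$$

Call the $j$-th term *link $j$*. Since $r_j$ is nonincreasing, its value, gradient and Hessian are $O(g_jr_j)$, $O(g_j)$ and $O(g_j/r_j)=O(1)$. Links of equal parity use disjoint coordinates. Hence the sums of the odd links and of the even links are bounded, and have bounded, $O(1)$-Lipschitz gradients. In particular, $\Delta=O(1+\sum_ka_k)$. Link $j$ and its gradient vanish when $|z_{j-1}|\le1/2$.

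Both partial derivatives of $\Lambda$ are nonpositive, and $\partial_b\Lambda\le-1/2$ when $|a|\ge1>|b|$. Differentiating $f$ in the first coordinate with $|z_j|<1$ shows that

$$|z_l|<1\quad\Longrightarrow\quad\|\nabla f(x)\|\ge g_l/2 .\tag{8}$$

**The oracle in case (i).** Let $\xi=(\xi_j)$ have independent Bernoulli entries, with mean $p_j=4^{-k}$ in group $k$. Every worker has

$$f_i(x;\xi)=f(x)+\sum_jg_j\Big(\frac{\xi_j}{p_j}-1\Big)U_j(x),$$

where

$$U_j=\Lambda(z_{j-1},z_j)\big(1-\chi(Q_j)\big),\qquad Q_j=\sum_{l\ge j}\chi(2|z_l|)^2 .$$

These sums are locally finite on $\ell_2$. We have $\|\nabla Q_j\|^2=O(Q_j)$ and $\|\nabla^2Q_j\|=O(1)$, and $\chi$ is constant on $[1,\infty)$. So the gradient and Hessian of $U_j$ are $O(1)$, uniformly in $j$.

Furthermore, $\nabla U_j(x)\ne0$ requires $|z_{j-1}|>1/2$ and $|z_l|<1/2$ for all $l\ge j$. At a given $x$, this holds for at most one $j$. Since $g_j^2/p_j=64$, Assumptions 1 and 2 hold with absolute constants.

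**The oracle in case (ii).** Gradients are exact. The first $\lfloor N/2\rfloor$ workers hold the odd links, multiplied by $N/\lfloor N/2\rfloor$. The others hold the even links, multiplied by $N/\lceil N/2\rceil$. Both multipliers are at most $3$.

**Choice of coordinates.** Let $\mathcal P_j$ be the problem with all the sums above truncated at index $j$, and let $\mathcal P_\infty$ be the full problem. The problem $\mathcal P_j$ depends only on $i_1,\dots,i_j$. Run the method on all these problems with the same seed and samples.

Let $\mathcal X_j$ be the finite random set of points queried on $\mathcal P_j$ in the first $\max_{k\le j+1}M_k$ steps. The coordinates of any point of $\ell_2$ tend to zero. We can therefore choose each $i_l$, inductively, so large that

$$\Pr\big(\exists x\in\mathcal X_j:\ |x_{i_l}|\ge r_l/4\big)\le2^{-j-l-3}\qquad(0\le j<l).$$

By a union bound, with probability at least $3/4$,

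$$|z_l|<1/4\quad\text{for all }l>j\ge0\text{ and all }x\in\mathcal X_j .\tag{9}$$

Fix $k$, and let group $k$ consist of the indices $j_0+1,\dots,j_0+d_k$. Since $j_0\ge k-1$, property (9) covers the first $M_k$ steps on every $\mathcal P_j$ with $j_0\le j<\infty$.

**Case (i).** Let $\xi^{(t)}$ be the $t$-th sample. Define $\pi_0=j_0$ and $\pi_t=\pi_{t-1}+\xi^{(t)}_{\pi_{t-1}+1}$. On the event (9), we claim that for $t\le M_k$, the runs on all $\mathcal P_j$ with $\pi_t\le j\le\infty$ agree through step $t$.

Suppose this holds for $t-1$, and write $\pi=\pi_{t-1}$. The points queried at step $t$ are common to these runs and lie in $\mathcal X_\pi$. Near these points:

- links beyond $\pi+1$ vanish;
- coordinates beyond $\pi$ do not affect any $Q_j$;
- link $\pi+1$ is multiplied by $\xi^{(t)}_{\pi+1}/p_{\pi+1}$.

So the answers agree for all $j\ge\pi+1$, and also for $j=\pi$ if $\xi^{(t)}_{\pi+1}=0$. This proves the claim.

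Markov's inequality, applied to $\min\{\pi_{M_k}-j_0,d_k\}$, gives

$$\Pr(\pi_{M_k}\ge j_0+d_k)\le\frac{4^{-k}M_k}{d_k}\le\frac14 .$$

With probability at least $1/2$, every point queried on $\mathcal P_\infty$ in the first $M_k$ steps therefore has $|z_{j_0+d_k}|<1/4$. By (8), its gradient norm is at least $4\cdot2^{-k}$.

**Case (ii).** On the event (9), we claim that for $t\le M_k$, the runs on all $\mathcal P_j$ with $j_0+t\le j\le\infty$ agree through round $t$. Suppose this holds for $t-1$. Put $\pi=j_0+t-1$, and let $j\ge\pi+1$.

- If a worker holds link $\pi+1$, its functions in $\mathcal P_j$ and $\mathcal P_{\pi+1}$ differ only by links of index at least $\pi+3$. These links and their gradients vanish on $\mathcal X_{\pi+1}$.
- For any other worker, its functions in $\mathcal P_j$ and $\mathcal P_\pi$ differ only by links of index at least $\pi+2$. These links and their gradients vanish on $\mathcal X_\pi$.

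By induction over a worker's queries within round $t$, its queries and answers are the same for all $j\ge\pi+1$. This proves the claim.

All points queried on $\mathcal P_\infty$ in the first $M_k$ rounds thus lie in $\mathcal X_{j_0+M_k}$. By (9), they satisfy $|z_{j_0+d_k}|<1/4$, and (8) completes the proof. ∎
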